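\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}

\title{Exponential Stability of Extended Linearizations: An Improved Criterion and the Sharp Threshold in the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability of the matrices $A(x)$ does not imply that the solutions of $\dot\xi=A(\xi)\xi$ decay. Suppose that, on a bounded forward invariant set, $A$ has Lipschitz constant $L$, the speed $\norm{A(x)x}$ is at most $M$, and $\norm{e^{sA(x)}}\le Ke^{-\omega s}$ with $K>1$. Benner and Heiland proved exponential decay if $KLM\log\min\{2,K\}<\omega^2$. We show that in the Euclidean plane the condition $LM<\frac{K+1}{K-1}\omega^2$ suffices, and that this threshold is optimal for every $K$. For arbitrary dimension and norm we obtain a smaller gain, replacing $\log\min\{2,K\}$ by a strictly smaller number that is at most $2/3$. Under either condition the solutions decay with the full rate $\omega$. Examples show that from dimension three on, the Euclidean threshold for $LM/\omega^2$ has the exact order $1/(K-1)$.
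\end{abstract}

\section{Introduction}

A common way to steer a nonlinear control system to a set point is to shift that point to the origin, to write the dynamics as $\dot\xi=A_0(\xi)\xi+Bu$, and to apply a feedback $u=-F(\xi)\xi$ for which every matrix $A(x)=A_0(x)-BF(x)$ is stable. Feedback based on the state-dependent Riccati equation is of this kind \cite{BanLT07}. The closed loop is the \emph{extended linearization}, or \emph{state-dependent coefficient} (SDC) system,
\begin{equation}\label{eq:sdc}
\dot\xi(t)=A(\xi(t))\xi(t),\qquad \xi(0)=x_0\in\R^n.
\end{equation}
Stability of $A(0)$ takes care of small $x_0$. For large $x_0$ one also has to limit how fast the coefficient changes.

Such limits are classical for linear systems $\dot\xi=\tilde A(t)\xi$. If $\norm{e^{s\tilde A(t)}}\le Ke^{-\omega s}$ and $\tilde A$ has Lipschitz constant $\ell$, then the growth rate is at most $\sqrt{K\ell\log K}-\omega$; see Coppel \cite{Cop78}. Hill and Ilchmann \cite{HilI11} replaced $\log K$ by $\log\min\{2,K\}$. Benner and Heiland \cite[Thm.~2.7, Rem.~2.12]{BenH16} carried this over to \eqref{eq:sdc} with $\ell=LM$, where $L$ is a Lipschitz constant of $A$ and $M$ bounds $\norm{A(x)x}$ on a bounded invariant set. Their estimate
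\begin{equation}\label{eq:old}
\norm{\xi(t)}\le K\exp\Bigl(t\bigl(\sqrt{KLM\log\min\{2,K\}}-\omega\bigr)\Bigr)\norm{x_0}
\end{equation}
is the best we know of in terms of these four constants.

We keep their hypotheses and improve the result in two ways. In every dimension and norm, we lower the constant in \eqref{eq:old} for every $K>1$. This gain is at most a few percent, and it also improves the linear theorem of \cite{HilI11}. In the Euclidean plane, we use that the coefficient is a function of the state and find the optimal stability condition,
\[
LM<\frac{K+1}{K-1}\,\omega^2 .
\]
Compared with \eqref{eq:old}, the admissible range of $LM$ grows by a factor that always exceeds $2$, exceeds $4$ for $K\ge2$, and tends to infinity with $K$. In particular, $LM<\omega^2$ suffices in the plane however large the transients are.

Section~\ref{sec:general} contains the assumptions and the estimate for arbitrary dimension. The planar criterion is proved in Section~\ref{sec:plane}. In Section~\ref{sec:examples} we construct periodic solutions which show that this criterion is optimal and that, from dimension three on, the threshold must tend to zero like $1/K$. The last section lists what remains open.

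\section{Stability of SDC Systems in Arbitrary Dimension}\label{sec:general}

In this section, $\norm{\cdot}$ is any norm on $\R^n$ or the induced matrix norm.

\begin{defin}
System \eqref{eq:sdc} is \emph{uniformly exponentially stable on $X$ with rate $\omega$} if there is a constant $C$ such that $\norm{\xi(t)}\le Ce^{-\omega t}\norm{x_0}$ for all $x_0\in X$ and $t\ge0$.
\end{defin}

\begin{ass}\label{ass}
The map $A\colon\R^n\to\R^{n,n}$ is locally Lipschitz continuous. The set $X\subset\R^n$ is nonempty and bounded, and solutions of \eqref{eq:sdc} that start in $X$ remain there for $t\ge0$. There are constants $K>1$ and $L,M,\omega>0$ such that, for all $x,x'\in X$ and $s\ge0$,
\begin{gather}
\norm{A(x)-A(x')}\le L\norm{x-x'},\qquad \norm{A(x)x}\le M,\label{eq:LM}\\
\norm{e^{sA(x)}}\le Ke^{-\omega s}.\label{eq:K}
\end{gather}
\end{ass}

These properties pass to the closure of $X$, so we always take $X$ to be compact. We omit the case $K=1$, in which $e^{\omega t}\norm{\xi(t)}$ is nonincreasing for all $L$ and $M$. Put
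\[
\kappa(K):=\min\Bigl\{\frac23,\ \Bigl(1-\frac{\log K}{16K}\Bigr)^2\log K\Bigr\}<\log\min\{2,K\}.
\]

\begin{thm}\label{thm:general}
Let Assumption~\ref{ass} hold and let $\gamma:=\sqrt{\kappa(K)KLM}$. Then
\[
\norm{\xi(t)}\le Ke^{(\gamma-\omega)t}\norm{x_0}\qquad\text{for all }x_0\in X,\ t\ge0.
\]
\end{thm}

\begin{cor}\label{cor:general}
If, in addition, $\kappa(K)KLM<\omega^2$, and in particular if $KLM<\frac32\omega^2$, then \eqref{eq:sdc} is uniformly exponentially stable on $X$ with rate $\omega$. More precisely,
\[
\norm{\xi(t)}\le K\exp\Bigl(\frac{K^2L\norm{x_0}}{\omega-\gamma}\Bigr)e^{-\omega t}\norm{x_0}.
\]
\end{cor}

As in \cite{BenH16,HilI11}, we fix a solution and rescale. With $\alpha:=\sqrt{KLM}$, the matrices $G(t):=\alpha^{-1}(A(\xi(t/\alpha))+\omega I)$ satisfy
\begin{equation}\label{eq:G}
\norm{e^{sG(t)}}\le K,\qquad \norm{G(t)-G(s)}\le |t-s|/K\qquad(s,t\ge0).
\end{equation}
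If $U(t,s)$ is the transition matrix of $\dot y=G(t)y$, then $e^{\omega t}\xi(t)=U(\alpha t,0)x_0$. The first lemma is the classical estimate by freezing at the midpoint, cf.~\cite{Cop78,HilI11}, with one correction term retained.

\begin{lem}\label{lem:mid}
Under \eqref{eq:G}, $\norm{U(s+T,s)}\le K\bigl(e^{T^2/4}-T^4/128\bigr)$ for all $s,T\ge0$.
\end{lem}
\begin{proof}
Fix $s$ and let $h(T):=\norm{U(s+T,s)}/K$. Variation of constants around $G(s+T/2)$ gives
\[
h(T)\le(\mathcal Vh)(T):=1+\int_0^T|r-T/2|\,h(r)\dd r.
\]
Let $g(T):=e^{T^2/4}$. From $\int_0^1|u-\frac12|u^{2k}\dd u=\frac{2k+4^{-k}}{4(2k+1)(k+1)}$ we get
\[
(\mathcal Vg)(T)=1+\sum_{k\ge0}\frac{2k+4^{-k}}{2k+1}\,\frac{(T^2/4)^{k+1}}{(k+1)!}\le g(T)-\frac{T^4}{128}.
\]
Gronwall's lemma, applied to the positive part $(h-g)_+$, yields $h\le g$. Hence $h\le\mathcal Vh\le\mathcal Vg$.
\end{proof}

To treat long intervals, we expand $U$ in opposite directions on the two sides of the freezing time. The two frozen exponentials are then adjacent and together cost only one factor $K$.

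\begin{lem}\label{lem:two}
Let \eqref{eq:G} hold and let $h(t):=\norm{U(t,0)}/K$. Then, for $t,d\ge0$,
\[
h(t+d)\le\Phi(d)\Bigl(1+\int_0^t(t-s)h(s)\dd s\Bigr),\qquad
\Phi(d):=1+\int_0^d(d-r)e^{r^2/4}\dd r.
\]
\end{lem}
\begin{proof}
Let $\sigma\ge0$. Differentiation of $r\mapsto U(t+d,t+r)e^{(r+\sigma)G(t)}$ shows that
\[
U(t+d,t)e^{\sigma G(t)}=e^{(d+\sigma)G(t)}+\int_0^dU(t+d,t+r)\bigl(G(t+r)-G(t)\bigr)e^{(r+\sigma)G(t)}\dd r.
\]
By \eqref{eq:G} and Lemma~\ref{lem:mid}, this matrix has norm at most $K\Phi(d)$, for every $\sigma$. Now multiply
\[
U(t,0)=e^{tG(t)}+\int_0^te^{(t-s)G(t)}\bigl(G(s)-G(t)\bigr)U(s,0)\dd s
\]
from the left by $U(t+d,t)$ and take norms.
\end{proof}

The full rate $\omega$ is recovered by a standard perturbation argument.

\begin{lem}\label{lem:rate}
Let Assumption~\ref{ass} hold and let $\liminf_{t\to\infty}\norm{\xi(t)}=0$ for every $x_0\in X$. Then
\begin{equation}\label{eq:gronwall}
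\norm{\xi(t)}\le K\exp\Bigl(KL\int_0^t\norm{\xi(s)}\dd s\Bigr)e^{-\omega t}\norm{x_0},
\end{equation}
and \eqref{eq:sdc} is uniformly exponentially stable on $X$ with rate $\omega$.
\end{lem}
\begin{proof}
Since $X$ is closed, $0\in X$. Variation of constants around $A(0)$ and Gronwall's lemma give \eqref{eq:gronwall}. Let $0<\norm{x_0}\le\delta:=\omega/(4K^2L)$. As long as $\norm{\xi(t)}\le2Ke^{-\omega t}\norm{x_0}$, the first exponential in \eqref{eq:gronwall} is at most $e^{1/2}<2$. This bound therefore persists for all $t$. By compactness and continuous dependence, there is a $T$ such that every solution in $X$ has norm less than $\delta$ at some time in $[0,T]$. So $\int_0^\infty\norm{\xi(s)}\dd s$ is bounded uniformly in $x_0\in X$, and \eqref{eq:gronwall} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:general}]
We show that $\norm{U(t,0)}\le Ke^{\theta t}$ if $\theta>0$ and $\theta^2$ is either of the two numbers in the definition of $\kappa(K)$.

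Let $\theta^2=2/3$ and $d=3/2$. In the series
\[
\Phi(d)=1+\frac94\sum_{k\ge0}\frac{(9/16)^k}{k!\,(2k+1)(2k+2)}
\]
the first two terms are $\frac12$ and $\frac3{64}$, and each later term is less than $\frac18$ of its predecessor. Hence $\Phi(d)\le1+\frac94\cdot\frac{31}{56}<\frac94$. Since $e^{\theta d}>e^{1.22}>\frac{27}8$, we obtain $\Phi(d)<\theta^2e^{\theta d}$. With $h$ as in Lemma~\ref{lem:two}, Lemma~\ref{lem:mid} gives $h(s)\le e^{s^2/4}\le e^{\theta s}$ on $[0,d]$. If $h(s)\le e^{\theta s}$ on $[0,t]$, then
\[
h(t+d)\le\Phi(d)\Bigl(1+\frac{e^{\theta t}-1-\theta t}{\theta^2}\Bigr)\le\frac{\Phi(d)}{\theta^2}e^{\theta t}\le e^{\theta(t+d)}.
\]
Induction over intervals of length $d$ proves the first bound.

Next let $y=\log K$, $\theta=(1-\frac y{16K})\sqrt y$ and $T=2\sqrt y$. By Lemma~\ref{lem:mid},
\[
\norm{U(s+T,s)}\le K^2\Bigl(1-\frac{y^2}{8K}\Bigr)\le e^{\theta T},\qquad
\norm{U(s+r,s)}\le Ke^{r^2/4}\le Ke^{\theta r}\quad(0\le r\le T).
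\]
Splitting $[0,t]$ into intervals of length $T$ and a remainder proves the second bound. The theorem follows from $e^{\omega t}\xi(t)=U(\alpha t,0)x_0$. If $\gamma<\omega$, it implies $\int_0^\infty\norm{\xi(s)}\dd s\le K\norm{x_0}/(\omega-\gamma)$, and \eqref{eq:gronwall} gives the corollary.
\end{proof}

\begin{rem}
The proof of the theorem uses only \eqref{eq:G}. It thus applies to linear time-varying systems, with their Lipschitz constant in place of $LM$. It also applies on any finite interval during which $\xi$ stays in a set where \eqref{eq:LM} and \eqref{eq:K} hold. Suppose that all solutions starting in a ball centred at the origin do so on $[0,t^*]$, and that $\omega^*:=\omega-\gamma-(\log K)/t^*>0$. Then they return to the ball at time $t^*$, so that $\norm{\xi(kt^*)}\le e^{-\omega^*kt^*}\norm{x_0}$ for $k\in\mathbb N$. This is the local condition of \cite[Thm.~3.3]{BenH16} with $\kappa(K)$ in place of $\log2$.
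\end{rem}

\section{Sharp Conditions for Exponential Stability in the Plane}\label{sec:plane}

From now on the norm is Euclidean. So far we have compared $A$ only at states that are close in time. The Lipschitz condition also compares states on opposite sides of a closed orbit, and in the plane this makes a large difference.

\begin{thm}\label{thm:plane}
Let Assumption~\ref{ass} hold in the Euclidean plane. If
\begin{equation}\label{eq:sharp}
LM<\frac{K+1}{K-1}\,\omega^2,
\end{equation}
then \eqref{eq:sdc} is uniformly exponentially stable on $X$ with rate $\omega$. For all $K>1$ and $\omega>0$, there is a planar system that satisfies Assumption~\ref{ass} with equality in \eqref{eq:sharp} and has a nonconstant periodic solution in $X$.
\end{thm}

\begin{cor}\label{cor:spectral}
Let Assumption~\ref{ass} hold in the Euclidean plane, with \eqref{eq:K} replaced by the condition that all eigenvalues of $A(x)$, $x\in X$, have real part at most $-\omega$. If $LM<\omega^2$, then \eqref{eq:sdc} is uniformly exponentially stable on $X$ with every rate $\omega'\in(0,\omega)$. No larger multiple of $\omega^2$ has this property.
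\end{cor}

The task is to exclude periodic orbits. Replacing $A$ by $A/\omega$, we assume in the lemmas that $\omega=1$, and we abbreviate
\begin{equation}\label{eq:munu}
\mu:=\frac{K+1}{K-1},\qquad \nu:=\frac{\sqrt K}{K-1},\qquad\text{so that}\quad\mu^2=1+4\nu^2.
\end{equation}
We will show that a periodic orbit must reach the radius $1/L$, and that it cannot do so if $LM<\mu$. The first statement is a variant of Bendixson's criterion that needs no hypothesis inside the orbit.

\begin{lem}\label{lem:large}
Let $\Gamma\subset X$ be a nonconstant periodic orbit and $R:=\max_{x\in\Gamma}\norm x$. Then $LR\ge1$.
\end{lem}
\begin{proof}
Kirszbraun's theorem \cite{Kir34} states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Apply it separately to the two rows of $A|_\Gamma$. This gives $L$-Lipschitz maps $a_j=(a_{j1},a_{j2})\colon\R^2\to\R^2$, $j=1,2$. Let $f(x):=(a_1(x)\cdot x,\ a_2(x)\cdot x)$, and let $\Omega$ be the domain enclosed by the $C^1$ Jordan curve $\Gamma$. The field $f$ is Lipschitz on $\overline\Omega$ and tangent to $\Gamma$, so $\int_\Omega\operatorname{div}f=0$.

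On $\Gamma$ we have $a_{11}+a_{22}\le-2$. For $x\in\Omega$, moving radially outwards shows that $\operatorname{dist}(x,\Gamma)\le R-\norm x$. Thus, almost everywhere in $\Omega$,
\begin{align*}
\operatorname{div}f&=a_{11}+a_{22}+(\partial_1a_1+\partial_2a_2)\cdot x\\
&\le-2+2L(R-\norm x)+2L\norm x=2(LR-1).\qedhere
\end{align*}
\end{proof}

Next we turn \eqref{eq:K} into an algebraic inequality. The proof starts by following a solution through the sector in which its norm grows. See \cite{BroHZ25} for this description of planar transients and for exact formulas for their size.

\begin{lem}\label{lem:matrix}
Let $Z\in\R^{2,2}$ satisfy $\norm{e^{sZ}}\le K$ for $s\ge0$. Then $\tau:=-\operatorname{tr}Z\ge0$ and $c:=\det Z\ge0$. If the first column of $Z$ is $(p,q)^{\mathsf T}$ with $p>0$ and $q\ge0$, then
\begin{equation}\label{eq:matrix}
c+\tau p+2\nu\tau q\ge(2\nu p-q)_+^2.
\end{equation}
\end{lem}
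\begin{proof}
The eigenvalues of $Z$ lie in the closed left half-plane, so $\tau,c\ge0$. By passing to $Z-\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume $g:=\sqrt c>0$. By homogeneity we may assume $p=1$. With $\sigma:=1+\tau$, we then have
\[
Z=\begin{bmatrix}1&-b\\q&-\sigma\end{bmatrix},\quad bq=g^2+\sigma,
\qquad\text{orthogonally similar to}\quad
\hat Z=\begin{bmatrix}\lambda&-\beta\\\beta&-\lambda-\tau\end{bmatrix}.
\]
Here $\beta=(b+q)/2>0$, and $\lambda\ge1$ is the larger eigenvalue of the symmetric part of $Z$. Put $v:=\sqrt{\lambda(\lambda+\tau)}$, so that $g^2=\beta^2-v^2$, and put $m:=2\lambda+\tau$ and $a_\pm:=\sqrt{\beta\pm v}$.

\emph{Step 1: We show that}
\begin{equation}\label{eq:step1}
\mu\le\rho\,(1+\tau/\lambda),\qquad\text{where }\rho:=\frac{\beta+g}v=\frac v{\beta-g}.
\end{equation}
For $\dot y=\hat Zy$, the slope $u=y_2/y_1$ obeys $\dot u=P(u):=\beta(1+u^2)-mu$. Let $u_0:=\lambda/v\le1$. On $[-u_0,u_0]$, the angular velocity $P(u)/(1+u^2)$ decreases from $a_+^2$ to $a_-^2>0$. Let $T$ be the time that $u$ needs to cross this interval. The Wronskian $\det(y,\hat Zy)$ equals $\norm y^2$ times the angular velocity and is proportional to $e^{-\tau t}$. Therefore
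\[
K\ge e^{-\tau T/2}\,a_+/a_-.
\]
Substituting first $u=u_0\frac{\zeta-1}{\zeta+1}$ and then $\zeta=\frac{a_+}{a_-}\frac{1+z}{1-z}$, we find
\[
T=\int_{-u_0}^{u_0}\frac{\mathrm du}{P(u)}
=\int_0^\infty\frac{2v\dd\zeta}{ma_-^2\zeta^2+2\beta\tau\zeta+ma_+^2}
=\int_0^1\frac{4v\dd z}{E_++E_-z^2},
\]
where $E_\pm:=mg\pm\beta\tau$. We have $E_+>v\tau$ and $E_+E_-=v^2(4g^2-\tau^2)\ge-v^2\tau^2$. Hence
\[
\frac{\tau T}2\le\int_0^1\frac{2v\tau E_+\dd z}{E_+^2-v^2\tau^2z^2}
=\log\frac{E_++v\tau}{E_+-v\tau}
=\log\frac{a_+(ma_-+\tau a_+)}{a_-(ma_++\tau a_-)}.
\]
It follows that $K\ge(ma_++\tau a_-)/(ma_-+\tau a_+)$. This is equivalent to
\[
\mu\le\frac{m+\tau}{m-\tau}\cdot\frac{a_++a_-}{a_+-a_-},
\]
which is \eqref{eq:step1}.

\emph{Step 2: With $Q:=\sqrt{1+q^2}$, we show that}
\begin{equation}\label{eq:step2}
\nu^2\le q(g+\tau Q).
\end{equation}
We have $2q(\beta-g)=(q-g)^2+\sigma\ge\sigma$ and $v/\lambda\le\sqrt\sigma$. Consequently,
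\[
\rho^2=1+\frac{2g}{\beta-g}\le1+\frac{4qg}\sigma,\qquad
\frac\rho\lambda=\frac{v/\lambda}{\beta-g}\le\frac{2q}{\sqrt\sigma}.
\]
So \eqref{eq:step1} implies $\mu\sqrt\sigma\le\sqrt{\sigma+4qg}+2q\tau$. Squaring and using \eqref{eq:munu} gives
\[
\sigma\nu^2\le q\bigl(g+\tau\sqrt{\sigma+4qg}+q\tau^2\bigr).
\]
Since $(g+Q)^2\ge1+4qg$ and $2Q(Q-q)\ge1$, we have $\sqrt{\sigma+4qg}\le g+Q+\tau(Q-q)$. Inserting this yields $\sigma\nu^2\le\sigma q(g+\tau Q)$.

\emph{Step 3.} By the Cauchy--Schwarz inequality, $g+\tau Q\le\sqrt\sigma\sqrt{c+\tau Q^2}$. With \eqref{eq:step2} and the inequality of arithmetic and geometric means, we get
\[
2\nu\le q\sqrt\sigma+\sqrt{c+\tau Q^2}\le q\Bigl(1+\frac\tau2\Bigr)+\sqrt{c+\tau+\tau q^2+\tau^2q^2/4}.
\]
The right-hand side is the larger zero of the quadratic $\chi(z):=(z-q)^2-\tau qz-c-\tau$, and $\chi(q)\le0$. If $2\nu\ge q$, it follows that $\chi(2\nu)\le0$, which is \eqref{eq:matrix}. If $2\nu<q$, then \eqref{eq:matrix} is trivial.
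\end{proof}

We now construct a Lyapunov-type function of position and velocity. Identify $\R^2$ with $\C$ and let $\xi$ be a nonzero solution in $X$. Define
\[
r:=|\xi|,\qquad p:=1+\operatorname{Re}(\dot\xi/\xi),\qquad q:=|\operatorname{Im}(\dot\xi/\xi)|,\qquad w:=p+iq.
\]
The matrix $Z(t):=A(\xi(t))+I$ is Lipschitz in $t$ with constant $LM$. In one of the orthonormal bases $(\xi/r,\pm i\xi/r)$ its first column is $(p,q)^{\mathsf T}$, so Lemma~\ref{lem:matrix} applies at each time. By the Cayley--Hamilton theorem, $y=e^t\xi$ satisfies $\ddot y=-\tau\dot y-cy+\dot Zy$. Since $w$ is $\dot y/y$ or its complex conjugate, we have almost everywhere
\begin{equation}\label{eq:riccati}
\dot r=(p-1)r,\qquad |\dot w+w^2+\tau w+c|\le LM.
\end{equation}
Here we used that the derivative of a locally Lipschitz function vanishes almost everywhere on its zero set, so that the times with $q=0$ cause no exception.

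Let
\[
H(p,q):=\begin{cases}
q+\nu,&p\le0,\\
\sqrt{p^2+(q+\nu)^2},&0\le2\nu p\le q+\nu,\\
\bigl(p+2\nu(q+\nu)\bigr)/\mu,&2\nu p\ge q+\nu.
\end{cases}
\]
This function is $C^1$ for $q>-\nu$, with $\norm{\nabla H}=1$. It is the maximum of $e\cdot(p,q+\nu)$ over the unit vectors $e$ on the short arc from $(1,2\nu)/\mu$ to $(0,1)$. For $q\ge0$ this implies
\begin{equation}\label{eq:Hlower}
H(p,q)\ge q+\nu,\qquad H(1,q)\ge(1+2\nu^2)/\mu\ge\mu/2.
\end{equation}
Finally, put $N:=\mu+\nu$ and
\[
W:=r\,\Psi(H(p,q)),\qquad
\Psi(h):=\begin{cases}2\mu\,e^{(h-\mu)/(2\mu)},&h\le\mu,\\ \mu+h,&h\ge\mu.\end{cases}
\]
The function $\Psi$ is $C^1$ and satisfies $\Psi(h)\ge\mu+h$ and $\Psi(h)/\Psi'(h)=\mu+\max\{h,\mu\}$.

\begin{lem}\label{lem:W}
If $LM<\mu$, then $\dot W<0$ at almost every time at which $p>0$ or $q<N$.
\end{lem}
\begin{proof}
Let $D:=\nabla H\cdot\bigl(p^2-q^2+\tau p+c,\ (2p+\tau)q\bigr)$. By \eqref{eq:riccati},
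\[
\dot W\le r\Psi'(H)\bigl[(p-1)(\mu+\max\{H,\mu\})+LM-D\bigr].
\]
It therefore suffices to prove
\begin{equation}\label{eq:D}
D\ge\mu+(p-1)(\mu+\max\{H,\mu\}).
\end{equation}
If $p\le0$ and $q<N$, this follows from
\[
D\ge2pq\ge p(N+q)=p(\mu+H)\ge\mu+(p-1)(\mu+H).
\]
Let $p>0$. For either sign of $p-1$, we have $(p-1)\max\{H,\mu p\}\ge(p-1)\max\{H,\mu\}$. So \eqref{eq:D} follows once we show
\begin{equation}\label{eq:D2}
D\ge\mu+(p-1)(\mu+\max\{H,\mu p\}).
\end{equation}
Write $j:=q+\nu$. If $j\le2\nu p$, then $H\le\mu p$, and \eqref{eq:D2} reads $D\ge\mu p^2$. Indeed, by \eqref{eq:matrix},
\[
\mu D=p^2-q^2+4\nu pq+(c+\tau p+2\nu\tau q)\ge p^2-q^2+4\nu pq+(2\nu p-q)^2=\mu^2p^2.
\]
If $j\ge2\nu p$, then $H\ge\mu p$. We use $\tau qj\ge2\nu\tau pq$, then \eqref{eq:matrix}, and then the inequality $z_+^2\ge2\nu z-\nu^2$, to obtain
\begin{align*}
HD&=p\,(H^2-\nu^2+c+\tau p)+\tau qj\\
&\ge p\bigl(H^2-\nu^2+(2\nu p-q)_+^2\bigr)\ \ge\ pH^2-2\nu p\,(j-2\nu p).
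\end{align*}
Moreover,
\[
2\nu p\,(j-2\nu p)\le\tfrac12(j^2-4\nu^2p^2)=\tfrac12(H^2-\mu^2p^2)\le H(H-\mu p).
\]
Hence $D\ge(p-1)H+\mu p$, which is \eqref{eq:D2}.
\end{proof}

In the region left out by Lemma~\ref{lem:W}, we control $W$ through the speed and the angular momentum.

\begin{lem}\label{lem:small}
Let $\Gamma$ and $R$ be as in Lemma~\ref{lem:large}. If $LM<\mu$, then $\mu R\le M$.
\end{lem}
\begin{proof}
Along $\Gamma$, the functions $W$ and $\Lambda:=r^2q$ are periodic and Lipschitz. Let them attain their maxima at $t_1$ and $t_2$, respectively, and mark values at these times by subscripts.

By Lemma~\ref{lem:W}, we have $p_1\le0$ and $q_1\ge N$, since otherwise $W$ would decrease strictly near $t_1$. Thus $W_1=r_1(N+q_1)$. From \eqref{eq:riccati} we get $\dot\Lambda\le r^2(LM-2q)$, so by the same reasoning $q_2\le LM/2<N/2$. Also $q_2>0$, because $\Lambda_2\ge\Lambda_1>0$. Maximality and \eqref{eq:Hlower} give
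\[
r_1(N+q_1)\ge W_2\ge r_2(N+q_2),\qquad r_1^2q_1\le r_2^2q_2.
\]
It follows that
\[
0\le\frac{(N+q_1)^2}{q_1}-\frac{(N+q_2)^2}{q_2}=(q_1-q_2)\Bigl(1-\frac{N^2}{q_1q_2}\Bigr).
\]
Therefore $q_1\ge N^2/q_2\ge2N$. Since $rq\le|\dot\xi|\le M$, we obtain $W_1\le\frac32r_1q_1\le\frac32M$.

At a time with $r=R$ we have $p=1$, and \eqref{eq:Hlower} gives $W\ge R(\mu+H)\ge\frac32\mu R$. The two bounds prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $\omega=1$ and $LM<\mu$. For a nonconstant periodic orbit in $X$, Lemmas~\ref{lem:large} and~\ref{lem:small} would give $1\le LR\le LM/\mu<1$. So there is none. By the Poincar\'e--Bendixson theorem \cite[Ch.~VII]{Har64}, the limit set of a bounded forward orbit of a locally Lipschitz planar field contains an equilibrium or is a periodic orbit. Since $A(x)$ is invertible on $X$, the only possible equilibrium in $X$ is $0$. Hence $\liminf_{t\to\infty}\norm{\xi(t)}=0$ for every $x_0\in X$, and Lemma~\ref{lem:rate} applies. The case of equality is Example~\ref{exa:two} below, after rescaling time.
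\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
We may assume $\sqrt{LM}<\omega'<\omega$. By compactness of $X$, \eqref{eq:K} holds with $\omega'$ and some $K>1$, so Theorem~\ref{thm:plane} applies. Optimality follows from its second part as $K\to\infty$.
\end{proof}

\begin{exa}
The system studied in \cite[Sec.~3]{BenH16} has the coefficient
\[
A(x)=\begin{bmatrix}-1&-(1+x_1^2)\\1+x_1^2&0.4\end{bmatrix},
\]
with $\omega=0.3$ and $K=\sqrt{17/3}\approx2.38$. On a bounded invariant set, \eqref{eq:old} guarantees decay for $LM$ up to about $0.0545$. Theorem~\ref{thm:plane} does so for $LM\le0.22$.
\end{exa}

\section{Examples}\label{sec:examples}

Let $\vartheta_n(K)$ be the infimum of $LM/\omega^2$ over all systems in Euclidean $\R^n$ that satisfy Assumption~\ref{ass} with the given $K$ and have a solution in $X$ that does not tend to zero. Appending a diagonal entry $-\omega$ shows that $\vartheta_{n+1}\le\vartheta_n$.

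\begin{prop}\label{prop}
For all $K>1$ we have $\vartheta_2(K)=\frac{K+1}{K-1}$. There is an absolute constant $C_0$ such that
\[
\frac1{2(K-1)\log2}\le\frac1{K\kappa(K)}\le\vartheta_n(K)\le\frac{C_0}{K-1}\qquad(n\ge3,\ K>1).
\]
For $n\ge4$,
\[
\frac32\le\liminf_{K\to\infty}K\vartheta_n(K)\le\limsup_{K\to\infty}K\vartheta_n(K)\le3+2\sqrt2.
\]
\end{prop}

The lower bounds follow from the first part of Theorem~\ref{thm:plane}, from Corollary~\ref{cor:general}, and from $K\log\min\{2,K\}\le2(K-1)\log2$. The upper bounds are proved by the next three examples. The first is a state-dependent version of the classical construction that rotates a stable nonnormal matrix; see \cite{JosR08} for a survey.

\begin{exa}[Dimension two]\label{exa:two}
With $\mu,\nu$ from \eqref{eq:munu}, let $\beta:=\nu+\frac1{2\nu}$ and $\zeta:=1-\frac i{2\nu}$, so that $|\zeta|=\frac\mu{2\nu}$. Define real-linear maps of $\C$ by
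\[
A(x)y:=(-1+i\beta)y+\Delta(x)y,\qquad \Delta(x)y:=\zeta\,\frac{x^2}{|x|}\,\bar y,\qquad\Delta(0):=0.
\]
Let $|x|\le1$. The matrix $Z=A(x)+I$ has trace zero, so its flow preserves $\det(y,Zy)$. This form lies between $(\beta-|\zeta|)|y|^2$ and $(\beta+|\zeta|)|y|^2$. Hence
\[
\norm{e^{sZ}}^2\le\frac{\beta+|\zeta|}{\beta-|\zeta|}=\frac{(\mu+1)^2}{(\mu-1)^2}=K^2,
\]
and \eqref{eq:K} holds with $\omega=1$. The map $x\mapsto x^2/|x|$ has Lipschitz constant $2$, so we can take $L=\mu/\nu$. With $\delta:=1-|x|$,
\[
A(x)x=\Bigl(-\delta+i\nu+\frac{i\delta}{2\nu}\Bigr)x.
\]
Thus $\xi(t)=e^{i\nu t}$ is a solution. If $X$ is the unit circle together with the origin, then $M=\nu$ and $LM=\mu$.

For $K\le2+\sqrt3$, one may take the whole closed unit disc for $X$ with the same constants. Indeed, then $\nu^2\ge\frac12$, and
\[
|A(x)x|^2/\nu^2\le(1-\delta)^2\bigl(2\delta^2+(1+\delta)^2\bigr)=1-4\delta^3+3\delta^4\le1.
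\]
\end{exa}

In higher dimensions the varying entries can act through an additional coordinate. Rescaling that coordinate trades $L$ against $K$.

\begin{exa}[Dimension three]
The time-reversed van der Pol equation can be written as
\[
\ddot y+\varepsilon\dot y+ay=0,\qquad a=1-\varepsilon y\dot y.
\]
For small $\varepsilon>0$ it has a periodic orbit close to the circle $y^2+\dot y^2=4$; see \cite[Sec.~2.1]{GucH83}. Fix $\varepsilon$ so small that $a>0$ on this orbit. By the equation, $\dot a$ equals a polynomial $a_1(y,\dot y)$. Applying $\frac{\mathrm d}{\mathrm dt}+\lambda$ shows that $\xi=(y,\dot y,\ddot y)$ solves \eqref{eq:sdc} with
\[
A(x)=\begin{bmatrix}0&1&0\\0&0&1\\-\lambda a-a_1&-\lambda\varepsilon-a&-\lambda-\varepsilon\end{bmatrix},
\]
where $a$ and $a_1$ are evaluated at $(x_1,x_2)$. Let $X$ be the periodic orbit in $\R^3$. Fix $\lambda>0$ so large that
\[
0<\lambda a+a_1<(\lambda+\varepsilon)(\lambda\varepsilon+a)\quad\text{on }X.
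\]
By the Routh--Hurwitz criterion and compactness, Assumption~\ref{ass} holds with some constants $K_0,L_0,M_0,\omega$. We choose $L_0$ as a Lipschitz constant with respect to $(x_1,x_2)$.

Now use $x_3/k$, $k\ge1$, as the third coordinate. This divides the nonconstant entries of $A$ by $k$ and leaves their arguments unchanged. The new system has the constants $kK_0,L_0/k,M_0,\omega$. Hence $K\vartheta_3(K)\le K_0L_0M_0/\omega^2$ for all $K\ge K_0$. For $K\le K_0$, Example~\ref{exa:two} gives $\vartheta_3(K)\le(K_0+1)/(K-1)$.
\end{exa}

\begin{exa}[Dimension four]
Take the data of Example~\ref{exa:two} for $K_1=1+\sqrt2$, for which $\mu=1+\sqrt2$. Fix $\omega\in(0,1)$. For large $\lambda$, consider on $\C^2$ the system
\[
\dot y=(-1+i\beta)y+\lambda\eta,\qquad \dot\eta=(1+i\nu/\lambda)\Delta(y)y-\lambda\eta.
\]
Let $X$ be the orbit of its periodic solution $y=e^{i\nu t}$, $\eta=\zeta y/\lambda$.

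Freeze $\Delta$ at a point of $X$ and put $A_2:=(-1+i\beta)+\Delta$, so that $\norm{e^{sA_2}}\le K_1e^{-s}$. For a solution of the frozen system with $|y_0|+|\eta_0|\le1$, the sum $z=y+\eta$ obeys
\[
\dot z=A_2z-A_2\eta+(i\nu/\lambda)\Delta y.
\]
Let $|f|_*:=\sup_{0\le s\le T}e^{\omega s}|f(s)|$. Variation of constants gives
\[
|\eta-e^{-\lambda s}\eta_0|_*=O(|y|_*/\lambda),\qquad |z-e^{sA_2}z_0|_*=O\bigl((1+|y|_*)/\lambda\bigr),
\]
with constants that depend only on $\omega$. For large $\lambda$ it follows that $|y|_*+|\eta|_*=O(1)$, uniformly in $T$, and
\[
y(s)=e^{sA_2}y_0+(e^{sA_2}-e^{-\lambda s}I)\eta_0+O(e^{-\omega s}/\lambda).
\]
The matrix in parentheses equals $(1-e^{-\lambda s})e^{sA_2}+e^{-\lambda s}(e^{sA_2}-I)$. So the block $\eta_0\mapsto y(s)$ of the frozen flow has norm at most $(K_1+O(1/\lambda))e^{-\omega s}$, and the other blocks are $O(e^{-\omega s})$.

Using $\eta/k$, $k\ge1$, as the second coordinate multiplies this block by $k$ and does not enlarge the others. Assumption~\ref{ass} then holds with
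\[
K=k\bigl(K_1+O(1/\lambda)\bigr)+O(1),\qquad L=\frac{\mu+O(1/\lambda)}{k\nu},\qquad M=\nu+O(1/\lambda).
\]
Letting $k\to\infty$, then $\lambda\to\infty$, and then $\omega\to1$, we obtain $\limsup_{K\to\infty}K\vartheta_4(K)\le K_1\mu=3+2\sqrt2$. This completes the proof of Proposition~\ref{prop}.
\end{exa}

Table~\ref{tab} compares the three sufficient conditions.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 &$K=1.5$&$K=2$&$K=10$&$K=100$\\\hline
Estimate \eqref{eq:old}&$1.644$&$0.721$&$0.144$&$0.0144$\\
Corollary~\ref{cor:general} (any dimension and norm)&$1.701$&$0.754$&$0.150$&$0.0150$\\
Theorem~\ref{thm:plane} (Euclidean plane, optimal)&$5$&$3$&$1.222$&$1.020$
\end{tabular}
\caption{Rounded values of $LM/\omega^2$ below which exponential stability is guaranteed.}\label{tab}
\end{table}

\section{Conclusion}

Under the hypotheses of Benner and Heiland, we have enlarged the range of guaranteed stability for every $K>1$ and obtained decay at the rate of the frozen matrices. In the Euclidean plane the new threshold is exact, and it yields a criterion that needs no bound on the transients. In higher Euclidean dimensions no such criterion in terms of $LM/\omega^2$ exists, and the threshold has the order $1/(K-1)$.

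We have not determined the exact value of $\vartheta_n(K)$ for $n\ge3$. For $n\ge4$ and large $K$, our bounds differ by a factor of less than four. In the plane, the prefactor in the decay estimate comes from compactness and is not explicit. Finally, if $X$ is required to be a disc, our example shows optimality of \eqref{eq:sharp} only for $K\le2+\sqrt3$.

\end{document}
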